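\documentclass[10pt, a4paper, reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\val}{\operatorname{val}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\fin}{\ $\diamondsuit$}

\title[Left invertibility with eigenvalues of modulus one]{Left invertibility of
output-quantized linear systems: the case of eigenvalues of modulus one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider discrete-time linear systems with a finite input alphabet
and uniformly quantized outputs. Such a system is left D-invertible
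below a critical quantization rate and is not above it. Dubbini,
Piccoli and Bicchi gave a test for left D-invertibility which requires
that no eigenvalue has modulus one and that an attractor avoids the
boundary of a strip. For real algebraic data, we show that the critical
rate can be computed to any precision whenever the eigenvalues of
modulus one are semisimple. Left D-invertibility is then decidable at
every rate except the critical one. Semisimplicity cannot be dropped:
for one fixed rational matrix with Jordan blocks of size at most two,
the problem is undecidable even at a fixed distance from the critical
rate. We also decide left invertibility itself, outside a boundary
case, for algebraic data whose dynamic matrix is diagonalizable, or is
rational with semisimple eigenvalues of modulus one.
\end{abstract}

\maketitle

\section{Introduction}

A control system is left invertible if its inputs can be read off from
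its outputs. We study this property for discrete-time linear systems
whose inputs range over a finite alphabet, and whose output only tells
which cell of a grid of rate $\delta$ contains a linear function of the
state.

Contractive systems were treated in \cite{DPB0} by means of iterated
function systems. The closest work to ours is that of Dubbini, Piccoli
and Bicchi \cite{DPB}. It uses the stronger notion of left
D-invertibility, which depends only on the difference of two orbits.
Its main result \cite[Theorem 7]{DPB} is a test for left
D-invertibility under three hypotheses: the dynamic matrix $A$ has no
eigenvalue of modulus one, the system is observable, and the attractor
of the difference system does not meet the boundary of a strip. By
\cite[Theorem 6]{DPB}, the test also settles left invertibility if the
entries of $A$ are algebraically independent. For scalar systems with
an algebraic coefficient, the gap between the two notions is estimated
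in \cite{DMB,DM}. We know of no general test that allows eigenvalues of
modulus one in dimension greater than one, although every integrator
and every undamped oscillator has them.

Each system has a critical rate $\rho$: it is left D-invertible for
$\delta<\rho$ and is not for $\delta>\rho$. A second number $\mu$,
which depends on the grid, is compared with $\delta$ in the same way to
detect left invertibility. For real algebraic data we prove the
following.
\begin{itemize}
\item If the eigenvalues of $A$ of modulus one are semisimple, then
$\rho$ is computable, and left D-invertibility is decidable for
$\delta\ne\rho$ (Theorem \ref{main}). Observability is not needed, and
the condition $\delta\neq\rho$ is weaker than the hypothesis on the
attractor, which can exclude a whole interval of rates.
\item There are fixed rational system matrices with $A(A-I)^2=0$ for
which no algorithm, given the alphabet, distinguishes $\rho<1-10^{-8}$
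from $\rho>1+10^{-8}$ (Theorem \ref{undec}). So Theorem \ref{main}
already fails for double integrators.
\item If the minimal polynomial of $A$ over $\Q$ has no multiple root
of modulus one, then $\mu$ is computable, and left invertibility is
decidable when $\mu\ne\delta$ (Theorem \ref{uli}). This hypothesis
cannot be dropped either (Corollary \ref{undec2}).
\end{itemize}

The main tool for the positive results is a closing property: a bounded
orbit of a system of isometries with algebraic data enters a
semialgebraic controlled invariant set on which the outputs are almost
as small. Its proof adapts the standard proof of Cartan's closed
subgroup theorem and uses Baker's theorem on logarithms. Invariant sets
have been used as certificates for translations in continuous time
\cite{AFMT} and for linear maps without inputs \cite{FOOPW}. On the
negative side, exact reachability from a given state is known to be
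undecidable in related models \cite{FOPSW,KKSTT}. Here the initial
state is arbitrary and the answer must survive a fixed tolerance, so we
build a system that simulates a smaller copy of itself. Recursion as a
way to control arbitrary initial configurations goes back to Hooper
\cite{Hoo}, and self-simulation is used for tilings in \cite{DRS}.

Section 2 shows the difficulty on an example. Sections 3 and 4 contain
definitions and background. Section 5 deals with left D-invertibility
and Section 6 with left invertibility. Examples and conclusions follow
in Sections 7 and 8. The two long proofs are in the Appendix, and
Section 9 lists the notations.

\section{An illustrative example}\label{illus}

Fix $K>1+\sqrt2$. Take the state $(x,c,f,\iota)\in\R^4$, the matrices
$A=\operatorname{diag}(1,1,0,0)$ and $B=I$, the three outputs $x$,
$K(c-f)$, $K\iota$, and the alphabet
\[\{(0,0,0,0),\ (1,0,1,0),\ (0,0,0,1),\ (-\sqrt2,0,1,1)\}.\]
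We ask how small the outputs can be, at all times, along the difference
of two orbits with different inputs.

If they stay below $K/2$ in modulus, then $\iota=0$ and $f$ is
constant, say $f=1$. Hence $x$ moves by $1$ or by $-\sqrt2$ at each
step. Modulo $1+\sqrt2$ this is an irrational rotation, so
$\sup|x|\ge\rho:=(1+\sqrt2)/2$. The bound is attained, because from
each point of $[-\rho,\rho]$ one of the two moves leads back into this
interval.

No eventually periodic sequence of these moves keeps $x$ bounded. A
search for cycles in a finite graph therefore misses the value $\rho$,
by a factor which grows with $K$. The finite witness here is an
interval together with two moves. We show that witnesses of this kind
always exist when the data are algebraic and the eigenvalues of modulus
one are semisimple.

\section{Basic setting}

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the
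Euclidean norm and its operator norm. We consider systems
\begin{equation}\label{sys}
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=\lfloor Cx(k)/\delta\rfloor,
\end{equation}
where $x(k)\in\R^d$, $y(k)\in\Z^p$, $\delta>0$, and $u(k)$ lies in a
finite set $\mathcal U\subset\R^m$ with at least two elements. The
\emph{cells} are the cubes $\delta(y+[0,1[^p)$, $y\in\Z^p$. The
\emph{difference system} is
\begin{equation}\label{diff}
z(k+1)=Az(k)+Bv(k),\qquad v(k)\in\mathcal V=\mathcal U-\mathcal U.
\end{equation}
The data are \emph{algebraic} if all the numbers defining the system
are real algebraic. A quantity is \emph{computable} if one algorithm
approximates it from the data to any prescribed precision.

\begin{Definition}\label{defuli}
System (\ref{sys}) is uniformly left invertible (ULI) if, for some $N$,
any two orbits on the time interval $[-N,N]$ with equal outputs have
$u(0)=u'(0)$. It is uniformly left D-invertible (ULDI) if, for some
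$N$, any orbit of (\ref{diff}) with $\|Cz(k)\|<\delta$ on $[-N,N]$ has
$v(0)=0$.\fin
\end{Definition}

\begin{Remark}
The definitions in \cite{DPB} impose a waiting time, but mention only
the outputs that follow the input to be recovered. Read literally, they
fail for every invertible $A$, since the initial states can be chosen
so that the two orbits merge right after that input. The test in
\cite{DPB} is formulated on the attractor, hence on orbits bounded in
both time directions. Accordingly, Definition \ref{defuli} uses the
outputs observed during the waiting time as well.\fin
\end{Remark}

\begin{Definition}\label{defrho}
Let $\rho_N$ be the minimum of $\max_{|k|\le N}\|Cz(k)\|$ over the
orbits of (\ref{diff}) on $[-N,N]$ with $v(0)\ne0$. The \emph{critical
rate} is $\rho=\sup_N\rho_N$.

Let $\mu_N$ be the infimum of the numbers $s$ for which there are two
orbits of (\ref{sys}) on $[-N,N]$, with $u(0)\ne u'(0)$, such that at
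each time $Cx(k)$ and $Cx'(k)$ are within distance $s/2$ of the center
of one and the same cell. Set $\mu=\sup_N\mu_N$.\fin
\end{Definition}

Directly from the definitions, the system is ULDI if $\rho>\delta$ and
is not if $\rho<\delta$. It is ULI if $\mu>\delta$ and is not if
$\mu<\delta$. Moreover $\rho\le\mu\le\rho+\delta$, where the second
inequality follows by taking the center nearest to the midpoint of
$Cx(k)$ and $Cx'(k)$.

\section{Background: graphs and bounded orbits}

We use five classical results.
\begin{itemize}
\item (Kronecker \cite{Cas}) For a linear subspace $Y\subset\R^M$, the
closure of $Y+\Z^M$ consists of the $\zeta$ such that
$r\cdot\zeta\in\Z$ for every $r\in\Z^M$ orthogonal to $Y$.
\item (Baker \cite{Bak}) Logarithms of nonzero algebraic numbers that
are linearly independent over $\Q$ are linearly independent over the
algebraic numbers.
\item (Tarski \cite{Tar}) First-order sentences over the real field,
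with algebraic constants, are decidable. Polynomial images of
semialgebraic sets are semialgebraic.
\item (Birkhoff \cite{Fur}) A continuous map of a nonempty compact
metric space to itself has a recurrent point.
\item (Minsky \cite{Min}) There is a counter machine whose halting
problem, as a function of the initial counter values, is undecidable.
\end{itemize}

\begin{Definition}\label{defgraph}
A \emph{graph system} consists of matrices $A,C$, a finite directed
graph with some marked edges, and vectors $b_e,c_e$ for each edge $e$.
An orbit is a path $(e(k))$ together with states satisfying
$z(k+1)=Az(k)+b_{e(k)}$. Its outputs are $Cz(k)+c_{e(k)}$, and its
\emph{cost} is the supremum of their norms. It is \emph{proper} if
$e(0)$ is marked. We denote by $\val_N$ the least cost of a proper
orbit on $[-N,N]$, and we call $\val=\sup_N\val_N$ the
\emph{value}.\fin
\end{Definition}

The nondecreasing numbers $\val_N$ are obtained from finitely many
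linear programs. The difference system is a graph system with one
vertex, in which the edges $v\neq0$ are marked. Its value is $\rho$.

\begin{Lemma}\label{compact}
The value is unchanged by passing to the quotient by the unobservable
subspace $\bigcap_j\ker CA^j$. If finite, it is the least cost of a
proper orbit on $\Z$. If $(A,C)$ is observable, orbits on $\Z$ of
finite cost are bounded.
\end{Lemma}

\emph{Proof:} To lift an orbit of the quotient, one solves an equation
$w(k+1)=Aw(k)+\phi(k)$ in the unobservable subspace. This is possible
on any interval, including $\Z$, as one sees by splitting $A$ into an
invertible and a nilpotent part. So we may assume observability. Then
$z(k)$ is a fixed linear function of the outputs and edge vectors at
times $k,\dots,k+d-1$, which gives the last claim. It also shows that,
if the value is finite, optimal orbits on $[-N,N]$ are bounded on
$[-N,N-d]$ uniformly in $N$. A subsequence converges pointwise to a
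proper orbit on $\Z$ of cost at most $\val$. No such orbit can cost
less.\fin

\medskip
Write $\R^d=E_c\oplus E_0\oplus E_e$, according as the eigenvalues have
modulus $<1$, $=1$ or $>1$, with projections $\pi_c,\pi_0,\pi_e$. The
next lemma is a quantitative form of the attractor construction of
\cite{DPB}.

\begin{Lemma}\label{trunc}
Given $\epsilon>0$ and an observable graph system with algebraic data
and finite value, one can construct such a system on $E_0$, with matrix
$A|_{E_0}$, whose value differs by at most $\epsilon$.
\end{Lemma}

\emph{Proof:} Along a path on $\Z$, the only bounded solution in
$E_c\oplus E_e$ is
\begin{equation}\label{green}
\sum_{j\ge1}A^{j-1}\pi_cb_{e(k-j)}
-\sum_{j\ge0}(A|_{E_e})^{-j-1}\pi_eb_{e(k+j)}.
\end{equation}
Find powers of $A|_{E_c}$ and $(A|_{E_e})^{-1}$ of norm at most $1/2$.
From them compute $n$ such that the terms with $j>n$ contribute at most
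$\epsilon$ to the output. The new graph has the paths of length $2n$ as
vertices and the paths $(e_{-n},\dots,e_n)$ as edges. Such an edge is
marked if $e_0$ is. It carries the vectors $\pi_0b_{e_0}$ and
$c_{e_0}+Cs$, where $s$ is the truncation of (\ref{green}). Proper
orbits on $\Z$ of finite cost correspond to each other in the two
systems, with costs differing by at most $\epsilon$. Now apply Lemma
\ref{compact}.\fin

\section{Difference system and D-invertibility}

The numbers $\val_N$ approach the value from below. Upper bounds will
come from the following objects.

\begin{Definition}\label{deftrap}
Fix $\theta>0$. A finite path is \emph{safe from $z$} if all the
outputs along it, starting from the state $z$, have norm less than
$\theta$. A \emph{$\theta$-trap} consists of a vertex $q$, a
semialgebraic set $S$, and finitely many nonempty closed paths at $q$,
such that for each $z\in S$ one of these paths is safe from $z$ and
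leads to a state in $S$. An orbit \emph{meets} the trap when it is at
$q$ with state in $S$.\fin
\end{Definition}

The polynomials defining $S$ may have arbitrary real coefficients.

\begin{Proposition}\label{closing}
In a graph system with algebraic data and $A$ orthogonal, every bounded
orbit on $[0,\infty[$ of cost less than $\theta$ meets some
$\theta$-trap at arbitrarily large times.
\end{Proposition}

\emph{Proof:} In the Appendix.\fin

\begin{Theorem}\label{main}
For systems (\ref{sys}) with algebraic data such that every eigenvalue
of $A$ of modulus one is semisimple, the critical rate $\rho$ is finite
and computable. Hence one algorithm decides ULDI for all these systems
whenever $\delta\ne\rho$.
\end{Theorem}

\emph{Proof:} A single nonzero input $v$ at time $0$ has the bounded
orbit given by $z(k)=A^{k-1}(\pi_c+\pi_0)Bv$ for $k\ge1$ and
$z(k)=-(A|_{E_e})^{k-1}\pi_eBv$ for $k\le0$. So $\rho<\infty$.

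By Lemmas \ref{compact} and \ref{trunc}, it suffices to compute the
finite value of an observable graph system whose matrix is
diagonalizable with all eigenvalues of modulus one. After an algebraic
change of basis, $A$ is orthogonal. Reversing time gives a system of
the same kind on the reversed graph, with matrices $A^{-1},CA^{-1}$ and
edge vectors $-A^{-1}b_e$, $c_e-CA^{-1}b_e$.

A \emph{certificate} for $\theta$ consists of a $\theta$-trap of the
reversed system, a $\theta$-trap of the system, and a finite orbit of
cost less than $\theta$ which starts in the first, ends in the second,
and uses a marked edge. Such an orbit can be prolonged forever in both
directions by safe paths. So a certificate implies $\val\le\theta$.
Conversely, let $\val<\theta$. Lemma \ref{compact} gives a bounded
proper orbit on $\Z$ of cost $\val$, and Proposition \ref{closing},
applied to its two halves, gives a certificate.

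Now fix a rational $\theta$, the finitely many paths in a certificate,
and for each of the two sets a Boolean combination of polynomial
inequalities with undetermined coefficients. The existence of
coefficients and of an initial state that complete these to a
certificate is a first-order sentence with algebraic constants, so it
is decidable. There are countably many such choices. We can therefore
enumerate rational upper bounds whose infimum is $\val$. We compute the
$\val_N$ in parallel, and stop when the two bounds are close enough.
Finally, if $\delta\ne\rho$, a good enough approximation of $\rho$
shows which of the two is larger.\fin

\begin{Remark}\label{compare}
Let $A$ have no eigenvalue of modulus one and let $(A,C)$ be
observable. The compact attractor $\mathcal T$ of \cite{DPB} contains
all bounded orbits of (\ref{diff}) on $\Z$, so it has a point with
$\|Cz\|=\rho$. The hypothesis of \cite[Theorem 7]{DPB}, that no point
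of $\mathcal T$ has $\|Cz\|=\delta$, therefore implies
$\delta\ne\rho$. In this case our method does not need algebraic data,
but only arbitrarily good approximations of the data. Indeed $E_0=0$,
and the value of the system in Lemma \ref{trunc} is the least $\theta$
for which the edges with $\|c_e\|\le\theta$ contain a path from a cycle
to a cycle through a marked edge.\fin
\end{Remark}

\subsection{Jordan blocks of size two}

\begin{Theorem}\label{undec}
There are rational matrices $A,C$ with $A(A-I)^2=0$, and a computable
sequence of finite alphabets in $\Q(\sqrt2)^d$, with the following
property for $B=I$. For each alphabet either $\rho<1-10^{-8}$ or
$\rho>1+10^{-8}$, and no algorithm decides which alternative holds.
\end{Theorem}

\emph{Proof:} In the Appendix. In the first alternative the proof gives
$\rho<1-1.8\cdot10^{-8}$.\fin

\medskip
The mechanism is that a double integrator left without input turns a
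tiny velocity into a visible displacement. Outputs of fixed precision
can thus read the direction of the velocity at every scale.

\section{Left invertibility with algebraic data}

Algebraic entries are never algebraically independent, and ULI may then
differ from ULDI. We treat ULI directly, by regarding certain integer
combinations of the quantized outputs as additional inputs. The
description of the orbits modulo one used below extends the scalar one
of \cite{DMB,DM}. Let $m_A\in\Q[t]$ be the monic polynomial of least
degree with $m_A(A)=0$.

\begin{Theorem}\label{uli}
For systems (\ref{sys}) with algebraic data such that every root of
$m_A$ of modulus one is simple, $\mu$ is finite and computable. Hence
one algorithm decides ULI for all these systems whenever
$\mu\ne\delta$. The hypothesis holds if $A$ is diagonalizable over
$\mathbb C$, and also if $A$ is rational with semisimple eigenvalues of
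modulus one.
\end{Theorem}

\emph{Proof:} The last sentence is clear. Rescale $C$ so that
$\delta=1$. Theorem \ref{main} applies, so we can compute a number
$s_0>\rho+1\ge\mu$.

\emph{Integer relations.} Let $\mathcal R$ be the $\Z[t]$-module of the
row vectors $r=\sum r_jt^j\in\Z[t]^p$ with $\sum r_jCA^j=0$. The
$\Q[t]$-module $\Q\mathcal R$ is generated by $m_A\Q[t]^p$ and by its
elements of degree less than $\deg m_A$, which are found by linear
algebra. So we can compute a $p\times p$ matrix $P$ over $\Z[t]$ whose
rows are a basis of $\Q\mathcal R$.

Suppose that $\det P$ vanishes modulo a prime $\ell$. The Euclidean
algorithm in $\mathbb F_\ell[t]$, with its row swaps and row additions
lifted to $\Z[t]$, produces a row divisible by $\ell$. We divide that
row by $\ell$. After finitely many such steps the coefficients of
$\det P$ are coprime. The rows of $P$ now generate $\mathcal R$.
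Indeed, for $r\in\mathcal R$ take the least integer $n\ge1$ with
$nr=aP$ and $a\in\Z[t]^p$. A prime factor of $n$ would divide $aP$,
hence $a$, against minimality.

\emph{A graph system.} Let $\sigma$ be the forward shift of sequences.
Since the rows of $P$ lie in $\mathcal R$, we can compute a polynomial
matrix $\Gamma$ such that $P(\sigma)Cx=\Gamma(\sigma)u$ along every
orbit. So for any integer sequence $\bar y$, the sequence
$\xi=Cx-\bar y$ satisfies
\begin{equation}\label{rel}
P(\sigma)\xi=\Gamma(\sigma)u+n,\qquad n(k)\in\Z^p.
\end{equation}
Let $\mathbf 1=(1,\dots,1)$. If $\|2\xi-\mathbf1\|\le s_0$, then $n(k)$
lies in a computable finite set $\mathcal N$.

Take a Smith form $UPV=\operatorname{diag}(d_i)$ over $\Q[t]$. Each
$d_i$ divides $m_A$, because $m_A\Q[t]^p\subset\Q\mathcal R$. With
$\xi=V(\sigma)\zeta$, equation (\ref{rel}) becomes
\[d_i(\sigma)\zeta_i=\big[U(\sigma)(\Gamma(\sigma)u+n)\big]_i.\]
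Write these recurrences in companion form, and add (\ref{diff}) with
$v=u-u'$. Take as edges the words of a sufficiently large fixed length
in the letters
$(u,u',n)\in\mathcal U\times\mathcal U\times\mathcal N$, consecutive
edges overlapping in all but one letter. Mark those whose first letter
has $u\ne u'$. Take as outputs $2\xi-\mathbf1$ and
$2(\xi-Cz)-\mathbf1$. This is a graph system with algebraic data. Its
matrix is the direct sum of $A$ and of the companion matrices of the
$d_i$, so its eigenvalues of modulus one are semisimple. By the proof
of Theorem \ref{main}, it suffices to show that its value is $\mu$.

\emph{The value.} Let $\mu<s<s_0$. Two orbits as in Definition
\ref{defrho} on a long enough interval, with centers
$\bar y(k)+\mathbf1/2$, give a proper orbit of the graph system on
$[-N,N]$ of cost at most $s$. Hence $\val\le\mu$.

Conversely, take a proper orbit on $\Z$ of cost $\val$, and fix $N$.
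Let $x^0$ be any orbit of (\ref{sys}) on $[-N,\infty[$ with input $u$,
and put $\phi=\xi-Cx^0$. Then $P(\sigma)\phi$ is integer valued, so
$\sum_jr_j\phi(j-N)\in\Z$ for every $r\in\mathcal R$. By Kronecker's
theorem, $\phi$ can be approximated on $[-N,N]$ by sequences
$CA^{k+N}a-\bar y(k)$, with $a\in\R^d$ and $\bar y$ integer. Put
$x(k)=x^0(k)+A^{k+N}a$ and $x'=x-z$. These are orbits with inputs $u$
and $u'$, and $Cx-\bar y$, $Cx'-\bar y$ are as close as we wish to
$\xi$, $\xi-Cz$. Hence $\mu_N\le\val$.\fin

\begin{Corollary}\label{undec2}
There are fixed rational matrices $A',B',C'$ for which, with
$\delta=1$, the conclusion of Theorem \ref{undec} holds for $\mu$ in
place of $\rho$.
\end{Corollary}

\emph{Proof:} Add to the system of Theorem \ref{undec} a state
$w\in\R^p$ with $w(k+1)=Kw(k)$, $K=10^9$, and replace $Cx$ by $Cx+w$.
The old states grow at most polynomially, so a difference orbit on $\Z$
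of finite cost has $w=0$. Thus $\rho$ is unchanged, and $\mu\ge\rho$.
Take two orbits of the old system on $[-N,N]$ realizing $\rho_N$, and
give them the same $w$. By choosing the digits of $w(-N)$ in base $K$,
we can prescribe each $w(k)$ modulo $\Z^p$ up to $1/K$. We use this to
bring the midpoint of the two outputs within $1/K$ of a center. Hence
$\mu\le\rho+2/K$, which is less than $1-10^{-8}$ in the first
alternative.\fin

\section{Examples}

For a scalar system with $A=a$ and $B=C=1$ one has
$\rho=\min_{v\ne0}|v|/(1+|a|)$, as in \cite{DMB,DPB}. The lower bound
follows from $v(0)=z(1)-az(0)$. It is attained by an alternating orbit
if $a\ge0$, and by a constant one if $a<0$.

\begin{Example}
Let $a=1/2$ and $\mathcal U=\{-1,0,1\}$, as in
\cite[Example 3]{DPB}. Then $\mathcal T=[-4,4]$, so the hypothesis of
\cite[Theorem 7]{DPB} fails for all $\delta\le4$. Theorem \ref{main}
excludes only $\delta=2/3$.\fin
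\end{Example}

\begin{Example}
Let $a=1$, $\delta=1$ and $\mathcal U=\{-1/4,5/4\}$. Then $\rho=3/4$,
so the system is not ULDI. Between times $0$ and $1$ the common center
of Definition \ref{defrho} moves by an integer $n$. Relative to it, the
two states move by $-1/4-n$ and $5/4-n$. One of these has modulus at
least $5/4$, so $\mu\ge5/4$. The system is ULI, and Theorem \ref{uli}
applies to it.\fin
\end{Example}

\section{Conclusions}

For algebraic data, semisimple eigenvalues of modulus one do not
prevent the computation of the critical rate, while Jordan blocks of
size two can. The same holds for $\mu$, with the hypothesis placed on
$m_A$. We give no bound on the running time of the algorithms, and we
do not treat the boundary cases $\rho=\delta$ and $\mu=\delta$. Theorem
\ref{undec} uses quadratic irrational inputs, and we leave open whether
it has an analogue in which all data are rational.

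\section*{Appendix}

\subsection*{Proof of Proposition \ref{closing}}

The sequence $(e(k),z(k),A^k)_{k\ge0}$ takes values in a compact set.
Apply Birkhoff's theorem to the shift on its $\omega$-limit set. We
obtain an orbit $(e^*,z^*)$, which is a pointwise limit of arbitrarily
late shifts of the given one, and integers $n_j\to\infty$ such that,
for each $k$,
\[e^*(k+n_j)=e^*(k)\ \text{ for large }j,\qquad
z^*(k+n_j)\to z^*(k),\qquad A^{n_j}\to I.\]
This orbit has cost less than $\theta$. Since $A$ is orthogonal, there
is $\epsilon>0$ such that every path $e^*(a),\dots,e^*(b-1)$ is safe
from every state within Euclidean distance $4\epsilon$ of $z^*(a)$. Let
$q$ be the initial vertex of $e^*(0)$, and move the origin to $z^*(0)$.

For an isometry $g(z)=Qz+t$ put $|g|=\|Q-I\|_2+\|t\|_2$. Then
$|gh|\le|g|+|h|$ and $|g^{-1}|=|g|$. We write $\tau_w$ for the
translation by $w$. The first $k$ edges of $e^*$ act by
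$h_k(z)=A^kz+z^*(k)$. For $r>0$ let
\[P_r=\{h_bh_a^{-1}:\ 0\le a<b,\ \ e^*(a),e^*(b)\text{ start at }q,\ \
|h_a|,|h_b|<r\}.\]
We have $h_{n_j}\in P_r$ for large $j$. Also
$P_r^{-1}\subset\overline{P_r}$, because
$h_ah_b^{-1}=\lim_jh_{a+n_j}h_b^{-1}$.

An \emph{$r$-chain} is a nonempty product $g_m\cdots g_1$ of elements
of $P_r$ with $|g_i\cdots g_1|<2r$ for all $i$. Let $L_r$ be the
closure of the set of $r$-chains. These sets increase with $r$, and
$L_r$ contains $P_r$ and the identity. Moreover:
\begin{itemize}
\item[(a)] $L_r^{-1}\subset L_{2r}$;
\item[(b)] if $s>0$, $g_1,\dots,g_m\in L_r$ and $|g_i\cdots g_1|\le s$
for $i<m$, then $g_m\cdots g_1\in L_{r+s}$. In particular
$L_rL_r\subset L_{3r}$.
\end{itemize}
For (a), the partial products of an inverted $r$-chain have size less
than $4r$, and its factors can be approximated in $P_r$. For (b),
approximate each $g_i$ by an $r$-chain and concatenate.

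\medskip
\emph{Step 1: translations.} Let $E$ be the set of $w$ such that
$\tau_{sw}\in L_r$ whenever $s\in\R$ and $\|sw\|_2<r$. It is closed
under scalar multiplication. We claim that
\begin{equation}\label{dir}
w_j\ne0,\quad \tau_{w_j}\in L_{r_j},\quad r_j\to0,\quad
w_j/\|w_j\|_2\to w\qquad\Longrightarrow\qquad w\in E.
\end{equation}
Indeed $w_j\to0$, so there are integers $m_j$ with $m_jw_j\to sw$. By
(a) and (b), $\tau_{m_jw_j}\in L_r$ for $r>|s|$ and large $j$, and
$L_r$ is closed.

If $w,w'\in E$ and $w+w'\neq0$, we can apply (\ref{dir}) to $(w+w')/j$.
So $E$ is a subspace. Furthermore, there is $r_0>0$ such that
$\tau_w\in L_{r_0}$ implies $w\in E$. Otherwise take $w_j\notin E$ with
$\tau_{w_j}\in L_{1/j}$, and subtract from $w_j$ its orthogonal
projection on $E$. By (b), the resulting translations lie in
$L_{O(1/j)}$. Then (\ref{dir}), along a subsequence, gives a unit
vector in $E\cap E^\perp$, which is absurd.

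\medskip
\emph{Step 2: a common center.} Let the torus $\T$ be the identity
component of the closure of $\{A^n:n\in\Z\}$, and let $\nu$ be its
index. Each $A^{\nu n}$ with $n\ge1$ generates a dense subgroup of
$\T$. Its fixed space is therefore $F=\ker(A^\nu-I)$.

From now on $r$ is small. The linear part $Q$ of any $g\in P_r$ then
lies in $\T$, so $Q=A^{\nu n}$ with $n\ge1$. For small $w\in E$, (a)
and (b) give $\tau_{Qw}=g\tau_wg^{-1}\in L_{r_0}$. Thus $E$ is
invariant under $Q$, hence under $\T$. It follows that
$E^\perp=F_1\oplus W$, where $F_1=E^\perp\cap F$ and
$W=E^\perp\cap F^\perp$ are invariant.

The commutator of two elements of $P_r$ is a translation in $L_{r_0}$,
hence a translation along $E$. So the isometries induced by $P_r$ on
$W$ commute. Each has exactly one fixed point, since $Q-I$ is
invertible on $W$. They therefore share this fixed point $w_0\in W$.
With $\pi$ denoting orthogonal projections, every $g(z)=Qz+t$ in $P_r$
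has the form
\begin{equation}\label{form}
g(z)=w_0+Q(z-w_0)+\pi_{F_1}t+\pi_Et.
\end{equation}

\emph{Step 3: rotations and translations are independent.} Identify
$\T$ with $\R^\kappa/\Z^\kappa$ through a basis of its characters, and
write $Q(X)$ for the element given by $X\in\R^\kappa$. Let
$A^\nu=Q(\alpha)$. By density, $1,\alpha_1,\dots,\alpha_\kappa$ are
linearly independent over $\Q$. The characters are monomials in the
eigenvalues, so the numbers $e^{2\pi i\alpha_l}$ are algebraic. By
Baker's theorem, applied to $2\pi i$ and the $2\pi i\alpha_l$, the
numbers $1,\alpha_1,\dots,\alpha_\kappa$ are linearly independent over
the algebraic numbers.

For $g(z)=A^{\nu n}z+t$ in $P_r$, choose $m\in\Z^\kappa$ with
$n\alpha-m=O(r)$, and put
\[Y_g=(n\alpha-m,\ \pi_{F_1}t)\in\R^\kappa\times F_1.\]
The span of $\{Y_g:g\in P_r\}$ decreases as $r\to0$, so it is one and
the same space $\mathcal Y$ for all small $r$. We claim that
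$\mathcal Y=\R^\kappa\times F_2$ for a subspace $F_2\subset F_1$.

The vector $\pi_Ft$ is not affected by the change of origin, because
$\pi_F(A^{\nu n}-I)=0$. So it is algebraic. Hence the real span of the
vectors $(n,m,\pi_Ft)$, for $g\in P_r$, is defined by equations
$a_0n+a\cdot m+a'\cdot\pi_Ft=0$ with algebraic coefficients. Evaluate
such an equation at $g=h_{n_j}$, divide by $n$, and let $j\to\infty$.
We get $a_0+a\cdot\alpha=0$, so $a_0=0$ and $a=0$. The span thus
contains $\R^{1+\kappa}\times\{0\}$. Its linear image $\mathcal Y$
contains $\R^\kappa\times\{0\}$, which proves the claim.

\medskip
\emph{Step 4: a semialgebraic group.} For $Y=(X,t)\in\mathcal Y$ let
$\Psi(Y)(z)=w_0+Q(X)(z-w_0)+t$. The map $\Psi$ is a homomorphism, and
$|\Psi(Y)|\le K\|Y\|_2$ for a constant $K$. Put
\begin{align*}
H&=\{\tau_w\Psi(Y):\ w\in E,\ Y\in\mathcal Y\}\\
&=\{z\mapsto w_0+Q(z-w_0)+t:\ Q\in\T,\ t\in E\oplus F_2\}.
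\end{align*}
This is a closed group, and it contains $P_r$ by (\ref{form}). It is
semialgebraic, since in an eigenbasis $\T$ is a group of unitary
diagonal matrices defined by monomial equations. We claim that each
$L_r$ contains a neighbourhood of the identity in $H$.

For small $r'$, choose a basis $Y_1,Y_2,\dots$ of $\mathcal Y$ among
the $Y_g$ with $g\in P_{r'}$. These vectors have size $O(r')$. Since
$\Psi(Y_g)=\tau_{-\pi_Et}\,g$, properties (a) and (b) give
$\Psi(\pm Y_i)\in L_{O(r')}$. Let $Y\in\mathcal Y$. Rounding the
coordinates of the points of the segment $[0,Y]$ in this basis gives a
walk with steps $\pm Y_i$. It stays within $O(r')$ of the segment and
ends at some $Y'=Y+O(r')$. All implied constants are independent of
$r'$. By (b), $\Psi(Y')\in L_{K\|Y\|_2+O(r')}$. Letting $r'\to0$, we
obtain $\Psi(Y)\in L_r$ whenever $K\|Y\|_2<r$. An element $h\in H$ near
the identity equals $\tau_w\Psi(Y)$ with $w\in E$ and $w,Y=O(|h|)$. The
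claim now follows from (b).

\medskip
\emph{Step 5: the trap.} Fix a small $r\le\epsilon/2$. Choose
$0<s\le\epsilon$ such that the compact set $D=\{h\in H:|h|\le s\}$ lies
in $L_r$. For $h\in D$ we have $h^{-1}\in L_r$, so some $r$-chain $g$
satisfies $|gh|<s$, and $g\in H$. This condition is open in $h$, so
finitely many chains suffice for all of $D$.

Each element of $P_r$ is realized by a closed path at $q$ that is safe
from all $z$ with $\|z\|_2\le3\epsilon$. Hence each $r$-chain is
realized by a closed path at $q$ that is safe from all $z$ with
$\|z\|_2\le2\epsilon$. The set
\[S=\{h(z):\ h\in D,\ \|z\|_2\le\epsilon\}\]
is semialgebraic and lies in the ball of radius $2\epsilon$. Together
with the chosen chains, it forms a $\theta$-trap. It contains the ball
of radius $\epsilon$ about $z^*(0)$, which the given orbit visits at
the vertex $q$ at arbitrarily large times.\fin

\subsection*{Proof of Theorem \ref{undec}}

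Put $\lambda=(\sqrt2-1)^{20}$, so that
$2.2\cdot10^{-8}<\lambda<2.3\cdot10^{-8}$. Since
$\lambda+\lambda^{-1}$ is an integer, $\Z\lambda+\Z\lambda^2$ contains
every integer power of $\lambda$.

\medskip
\emph{Step 1: the machine.} Fix a counter machine with undecidable
halting problem. Add one counter for each instruction, equal to $0$ if
the instruction is the current one and to $1$ otherwise. Add also a
first counter which is always $0$. With $q$ counters in all, the
computation takes the form
\[m(n+1)=m(n)+\Delta(Z(n)),\qquad Z(n)=\{i:m_i(n)=0\},\]
where $m(n)\in\mathbb N^q$. Here $\Delta$ is a partial map with values
in $\{-1,0,1\}^q$, defined on certain sets $Z\ni1$ which we call
\emph{active}. The machine halts when $Z(n)$ is not active.

\medskip
\emph{Step 2: loops.} Let $\ell\ge2$ and $h$ be integers fixed below,
and let $L=2\ell+1$. Consider the vertex set
\[\mathcal H=(\Z/3)\times(\Z/L)\times\{0,\dots,h\},\]
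whose coordinates we call bank, layer and track. There is an arc from
each vertex to every vertex of the next layer in the same bank. We
identify the arc $i\to j$ with $s=e_j-e_i\in\R^{\mathcal H}$.

Let $X=(\R^{\mathcal H})^q$, with one block for each counter. A
\emph{load} is $0$, or $\pm\lambda$ or $\pm\lambda^2$ times a
coordinate vector of $X$. Given $\ell$, choose $h$ with
$h^2\ge12qL(h+1)+1$, which is the number of loads. In each bank, and
for each $1\le a\le\ell$, assign loads $\pi(s)$ to the $h^2$ arcs from
layer $2a-1$ to layer $2a$ that avoid track $0$, so that every load
occurs. All other arcs have load $0$. Put
\[\hat s=(s,\dots,s)+\pi(s)\in X.\]

For active $Z$, let $M_Z$ multiply the $i$-th block by
$\lambda^{1+\Delta_i(Z)}$. The vector $M_Z\hat s-\pi(s)$ has at most
$2q+1$ nonzero entries. They belong to a finite subset of
$\Z\lambda+\Z\lambda^2$ that does not depend on $\ell$, $h$ or $\pi$.
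So we can fix $\ell$, depending only on $q$, such that each of these
vectors is a sum of exactly $\ell$ loads. We order the loads so that,
in each coordinate, the partial sums exceed the total by at most
$\lambda$ in modulus. For this it suffices to take, whenever possible,
a term whose sign is opposite to that of the current sum.

For an arc $s=(i\to j)$ in bank $b$ and an active $Z$, the \emph{loop}
$W(s,Z)$ is the following list of $2L$ arcs:
\begin{enumerate}
\item the arc $s$;
\item a fixed path from $o=(b+1,0,0)$ to a vertex $t^*$ of layer
$2\ell$, of length $2\ell$, carrying the above $\ell$ loads in order;
\item the arc $j\to j'$ with $j'$ on track $0$;
\item the arc $t^*\to o$;
\item the path of length $L-2$ from $j'$ to $i$ whose inner vertices
are on track $0$.
\end{enumerate}
The arcs of the loop sum to $0$, and those in (3)--(5) have no load.
Hence
\begin{equation}\label{total}
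\sum_{s'\in W(s,Z)}\hat s'=M_Z\hat s.
\end{equation}
For $1\le a<2L$, the sum of the first $a$ arcs is called a \emph{node}
for $Z$, of \emph{position} $a$. In order, the nodes are
\[e_j-e_i;\qquad e_j-e_i+e_t-e_o;\qquad e_{j'}-e_i+e_{t^*}-e_o;\qquad
e_t-e_i.\]
In the second form $t\neq o$ runs along the path (2). In the last form
$t$ is on track $0$, between $2$ and $L-1$ layers after $i$. Nodes of
position $2L-1$ are called \emph{final}.

A node determines its position: its support identifies the bank $b$,
and the layers of its entries do the rest. Together with $Z$, it also
determines the following arc. Indeed the first two forms display $s$,
and in the last two the following arc can be read from the node. We
denote the arc that follows the node $P$ by $\nxt(P,Z)$.

Let $[P,Z]\in X$ have $i$-th block $P$ for $i\in Z$, and $0$ otherwise.
Let $D_n$ multiply the $i$-th block by $\lambda^{m_i(n)}$, and put
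$\Lambda_n=\lambda^nD_n$. Then $\Lambda_nM_{Z(n)}=\Lambda_{n+1}$. If
$s_1,\dots,s_a$ are the first arcs of $W(s,Z(n))$ and their sum is the
node $P$, then
\begin{equation}\label{partial}
\big\|D_n(\hat s_1+\dots+\hat s_a)-[P,Z(n)]\big\|\le6\lambda.
\end{equation}
Indeed $D_n(P,\dots,P)$ is within $\lambda$ of $[P,Z(n)]$, and $\pi(s)$
contributes at most $\lambda$. The other loads contribute at most
$4\lambda$, because after applying $D_n$ their total is
$\lambda D_{n+1}\hat s-D_n\pi(s)$, of norm at most $3\lambda$. For
$a=1$, inequality (\ref{partial}) holds even if $Z(n)$ is not active.

\medskip
\emph{Step 3: self-simulation.} Suppose that $m(n)$ is defined. A
\emph{run of level $n$} is a sequence $(x_k,r_k,P_k,Z_k)$, where
$x_k\in X$, $0\le r_k\le100$, $Z_k$ is active and $P_k$ is a node for
$Z_k$, such that, with $s_k=\nxt(P_k,Z_k)$,
\begin{equation}\label{run}
\big\|\lambda^{-n}x_k-r_k[P_k,Z_k]\big\|\le20\lambda r_k,\qquad
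x_{k+1}=x_k+\Lambda_n\hat s_k.
\end{equation}

\begin{Lemma}\label{renorm}
If there is a run of level $n$ indexed by all $k\ge0$, then $Z(n)$ is
active and there is such a run of level $n+1$.
\end{Lemma}

\emph{Proof:} We use the following \emph{rounding} fact. If $a,a'$ are
nonzero vectors with entries in $\{0,\pm1\}$, $r\ge0$ and
$\|ra'-a\|\le\gamma<1/2$, then $|r-1|\le\gamma$, and therefore $a'=a$.

Put $\xi_k=\lambda^{-n}x_k$ and $\eta=4001\lambda<10^{-4}$. The first
block of (\ref{run}) gives
\begin{equation}\label{step}
\|r_kP_k+s_k-r_{k+1}P_{k+1}\|\le\eta.
\end{equation}
Call $k$ \emph{low} if $r_k\le0.01$. We first show that a low index
exists. Suppose not. We claim that $|r_k-1|\le2\eta$ whenever $P_k$ is
not final.

If $s_k$ is not the arc (4) of its loop, there is a coordinate where
only $s_k$ is nonzero, and another where only $P_k$ is nonzero. By
(\ref{step}), they give $|r_{k+1}-1|\le\eta$ and
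$|r_{k+1}-r_k|\le\eta$, as required. If $s_k$ is the arc (4), then
\[r_kP_k+s_k=r_k(e_{j'}-e_i)+(r_k-1)(e_{t^*}-e_o).\]
Were $|r_k-1|>\eta$, the support of $P_{k+1}$ would be
$\{i,j',o,t^*\}$. By the list of nodes, its entry at $o$ would be $-1$.
Then $r_{k+1}$ would be within $\eta$ of both $r_k$ and $r_k-1$, which
is impossible. This proves the claim.

By rounding, a node $P_k$ that is not final is followed by
$P_{k+1}=P_k+s_k$, with $|r_{k+1}-1|\le3\eta$. The position thus
increases until a final node is reached, at an index $k'$ with
$|r_{k'}-1|\le3\eta$. There $s_{k'}=-P_{k'}$, so $r_{k'+1}\le4\eta$ and
$k'+1$ is low. Hence all the $P_k$ must be final. Now (\ref{step})
reads $\|(r_k-1)P_k-r_{k+1}P_{k+1}\|\le\eta$, which forces
$P_{k+1}=\pm P_k$. The vector $-P_k$ is not a final node. So
$r_{k+1}\le r_k-1+\eta$ for all $k$, which contradicts $r_k\ge0$.

Let then $k$ be low, so that $\|\xi_k\|\le0.011$. By (\ref{partial})
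and (\ref{run}), the vector $r_{k+1}[P_{k+1},Z_{k+1}]$ is within $0.02$
of $[s_k,Z(n)]$. Rounding gives $P_{k+1}=s_k$ and $Z_{k+1}=Z(n)$. In
particular $Z(n)$ is active. Repeating the argument, we find for
$1\le a<2L$ that $Z_{k+a}=Z(n)$, that $P_{k+a}$ is the node of position
$a$ of $W(s_k,Z(n))$, and that $r_{k+a}\le1.02$. So the run follows
this loop, and (\ref{total}) gives
\begin{equation}\label{block}
x_{k+2L}=x_k+\Lambda_{n+1}\hat s_k.
\end{equation}
Using (\ref{partial}) and (\ref{run}) once more, we get
\[\big\|\xi_k-(r_{k+a}-1)[P_{k+a},Z(n)]\big\|\le27\lambda
\qquad(1\le a<2L).\]
Let $j$ be the head of $s_k$. The final node vanishes at $j$, so the
entry $j$ of the first block of $\xi_k$ has modulus at most
$27\lambda$. The case $a=1$ then gives $|r_{k+1}-1|\le54\lambda$, and
hence $\|\xi_k\|\le81\lambda$. Therefore $r_k\le100\lambda$. By
(\ref{block}), $\|\xi_{k+2L}\|\le83\lambda$, so $k+2L$ is low as well.
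The terms of indices $k,k+2L,k+4L,\dots$, with each $r$ replaced by
$r/\lambda$, form a run of level $n+1$.\fin

\begin{Lemma}\label{exists}
If the machine does not halt, then for any arc $s_0$ there are arcs
$s_k=\nxt(P_k,Z_k)$ and integers $T_k\ge1$, for $k\ge1$, such that the
points $x_k=\Lambda_0(\hat s_0+\dots+\hat s_{k-1})$ satisfy
$\|T_kx_k-[P_k,Z_k]\|\le10\lambda$.
\end{Lemma}

\emph{Proof:} Let $\omega_0(s)=s$, and let $\omega_{n+1}(s)$ be the
concatenation of the words $\omega_n(s')$ for $s'$ in $W(s,Z(n))$. Then
$\omega_n(s)$ is a prefix of $\omega_{n+1}(s)$. By (\ref{total}), the
sum of $\Lambda_0\hat s'$ over the letters $s'$ of $\omega_n(s)$ is
$\Lambda_n\hat s$. Let $s_0s_1\dots$ be the limit of the words
$\omega_n(s_0)$.

Write $k\ge1$ in base $2L$, with digits $k_0,k_1,\dots$. Then $x_k$ is
the sum over $l$ of $\Lambda_l$ applied to the sum of the $\hat s'$
over the first $k_l$ arcs of a loop for $Z(l)$. Let $k_n$ be the lowest
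nonzero digit, let $P_k$ be the corresponding node, and put $Z_k=Z(n)$.
Since $\omega_n(s')$ begins with $s'$, we have $s_k=\nxt(P_k,Z_k)$. By
(\ref{partial}),
\[\|\lambda^{-n}x_k-[P_k,Z_k]\|
\le6\lambda+(1+6\lambda)\sum_{l\ge1}\lambda^l\le8\lambda.\]
Take $T_k=\lceil\lambda^{-n}\rceil$, for which
$1\le T_k\lambda^n\le1+\lambda$.\fin

\medskip
\emph{Step 4: the linear system.} The state is
$(x,w,c,f,\iota)\in X\times X\times\R^3$, and
\[A(x,w,c,f,\iota)=(x,\ w+x,\ c,\ 0,\ 0),\qquad B=I.\]
Thus $A(A-I)^2=0$. The outputs are $\iota$, $f\pm\frac12(c-f)$, and
$f\pm\frac12w_l$ for every coordinate $w_l$ of $w$. The norm of the
output is
\[\max\Big\{|\iota|,\ |f|+\tfrac12\max(\|w\|,|c-f|)\Big\}.\]
A \emph{command} is a triple $(P,Z,g)$, where $Z$ is active, $P$ is a
node for $Z$, and $g\in X$ has entries in $\lambda\Z$ with
$\|g-[P,Z]\|\le12\lambda$. Number the commands. The command of number
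$\gamma$ contributes to $\mathcal U$ the two inputs
\[(0,0,0,0,2\gamma),\qquad(\Lambda_0\hat s,-g,0,1,2\gamma),
\qquad s=\nxt(P,Z).\]
Their difference $(\Lambda_0\hat s,-g,0,1,0)$ is said to \emph{execute}
the command. Only $\mathcal U$ depends on $m(0)$.

Suppose that the difference system executes commands $(P_k,Z_k,g_k)$ at
increasing times $\tau_k$, and has input $0$ at all other times. Put
$x_k=x(\tau_k)$, $w^{(k)}=w(\tau_k+1)$, $T_k=\tau_k-\tau_{k-1}$ and
$s_k=\nxt(P_k,Z_k)$. Then
\begin{equation}\label{events}
x_{k+1}=x_k+\Lambda_0\hat s_k,\qquad
w^{(k)}=w^{(k-1)}+T_kx_k-g_k.
\end{equation}

\emph{If the machine does not halt, then $\rho\le1+\lambda/2$.} Choose
any command $(P_0,Z_0,g_0)$, and let the state be $(0,g_0,1,0,0)$ up to
time $\tau_0=0$. Executing the command gives $w^{(0)}=0$. Continue with
the $P_k,Z_k,T_k$ of Lemma \ref{exists}, and obtain $g_k$ by rounding
the entries of $w^{(k-1)}+T_kx_k$ to $\lambda\Z$. By induction
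$\|w^{(k)}\|\le\lambda$, and $(P_k,Z_k,g_k)$ is a command. At the times
$\tau_k+1$ the output has norm at most $1+\lambda/2$. At all other
times $f=0$ and $\|w\|\le1+12\lambda$, so the norm is less than $1$.

\medskip
\emph{If $\rho\le1+2\lambda$, then the machine does not halt.} By Lemma
\ref{compact} there is a proper orbit on $\Z$ of cost at most
$1+2\lambda$. Since $\iota$ is an even integer, it vanishes. So each
nonzero input executes a command, up to sign. Right after such an input
$f=\pm1$, whence $\|w\|\le4\lambda$ and $|c-f|\le4\lambda$. As $c$ is
constant, all the signs agree, and we may assume that they are
positive. By (\ref{events}),
\[\|T_kx_k-[P_k,Z_k]\|\le20\lambda\]
for each command that has a predecessor. This is (\ref{run}) at level
$0$, with $r_k=1/T_k$. Since $w$ is bounded, $x=0$ before the first
command and after the last one, if these exist. For a first command we
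take $r_k=0$.

We obtain a run of level $0$ indexed by all $k\ge0$ in every case. This
is clear if there is no last command. If there is no first command, we
have arbitrarily long finite runs, and we pass to a limit, because
(\ref{run}) is a closed condition on a compact set. If there are
finitely many commands, the run leads from $x=0$ to $x=0$, and we
repeat it periodically. By Lemma \ref{renorm} and induction, every
$Z(n)$ is active.

\medskip
Finally divide $C$ by $1+3\cdot10^{-8}$. Then
$\rho<1-1.8\cdot10^{-8}$ if the machine does not halt from $m(0)$, and
$\rho>1+10^{-8}$ if it does.\fin

\section{Notations}

Symbols used only within one proof are not listed.
\begin{itemize}
\item $\mathcal U,\mathcal V$: the alphabets of (\ref{sys}) and
(\ref{diff});
\item $\delta$: the quantization rate;
\item $\rho_N,\rho,\mu_N,\mu$: the quantities detecting ULDI and ULI
(Definition \ref{defrho});
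\item $b_e,c_e,\val_N,\val$: edge vectors and values of a graph system
(Definition \ref{defgraph});
\item $E_c,E_0,E_e$: the contractive, neutral and expansive subspaces
of $A$;
\item $\mathcal T$: the attractor of \cite{DPB} (Remark \ref{compare});
\item $m_A$: the minimal polynomial of $A$ over $\Q$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AFMT} R. Alur, V. Forejt, S. Moarref, A. Trivedi, \emph{Safe
schedulability of bounded-rate multi-mode systems}, arXiv:1302.0745.

\bibitem{Bak} A. Baker, \emph{Transcendental Number Theory}, Cambridge
University Press, 1975.

\bibitem{Cas} J. W. S. Cassels, \emph{An Introduction to Diophantine
Approximation}, Cambridge University Press, 1957.

\bibitem{DM} N. Dubbini, M. Monge, \emph{An equivalent of Kronecker's
theorem for powers of an algebraic number and structure of linear
recurrences of fixed length}, arXiv:0910.5182.

\bibitem{DMB} N. Dubbini, M. Monge, A. Bicchi, \emph{Left invertibility
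of I/O quantized linear systems in dimension 1: a number theoretic
approach}, arXiv:0911.0768.

\bibitem{DPB0} N. Dubbini, B. Piccoli, A. Bicchi, \emph{Left
invertibility of discrete systems with finite inputs and quantised
output}, Internat. J. Control 83 (2010).

\bibitem{DPB} N. Dubbini, B. Piccoli, A. Bicchi, \emph{Left
invertibility of discrete-time output-quantized systems: the linear
case with finite inputs}, arXiv:1103.4039.

\bibitem{DRS} B. Durand, A. Romashchenko, A. Shen, \emph{Fixed-point
tile sets and their applications}, J. Comput. System Sci. 78 (2012).

\bibitem{FOOPW} N. Fijalkow, P. Ohlmann, J. Ouaknine, A. Pouly, J.
Worrell, \emph{Semialgebraic invariant synthesis for the Kannan--Lipton
orbit problem}, arXiv:1701.02162.

\bibitem{FOPSW} N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J.
Worrell, \emph{On the decidability of reachability in linear
time-invariant systems}, arXiv:1802.06575.

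\bibitem{Fur} H. Furstenberg, \emph{Recurrence in Ergodic Theory and
Combinatorial Number Theory}, Princeton University Press, 1981.

\bibitem{Hoo} P. K. Hooper, \emph{The undecidability of the Turing
machine immortality problem}, J. Symbolic Logic 31 (1966).

\bibitem{KKSTT} S. N. Krishna, A. Kumar, F. Somenzi, B. Touri, A.
Trivedi, \emph{The reach-avoid problem for constant-rate multi-mode
systems}, arXiv:1707.04151.

\bibitem{Min} M. Minsky, \emph{Computation: Finite and Infinite
Machines}, Prentice-Hall, 1967.

\bibitem{Tar} A. Tarski, \emph{A Decision Method for Elementary Algebra
and Geometry}, University of California Press, 1951.

\end{thebibliography}

\end{document}
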